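\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\MSD}{\mathrm{MSD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Diffusion LMS with Local Linear Equality Constraints:\\
Sharp Performance Bounds for Networks of Every Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multitask diffusion LMS algorithm of Nassif, Richard, Ferrari and
Sayed, in which neighboring agents estimate parameter vectors tied by linear
equations. The algorithm is known to match the centralized solution to first
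order in the step-size $\mu$. That guarantee is for a fixed network, and it
relies on a spectral gap that can decay exponentially with the number of agents.
We remove this dependence. We first bound the steady-state loss with respect to
the centralized solution, from above and from below, by one spectral sum. We then
find the worst case of this loss over networks of all sizes. For integer
constraints whose rows have squared norm at most $h$, the normalized loss is at
most $(\log h+o(1))/\log(1/\mu)$. This order is attained for every $h\ge3$, and
the constant is asymptotically exact as $h$ grows. For $h=2$ the worst case is of
order $\sqrt\mu$, and for unrestricted coefficients it does not vanish. The same
rates govern the squared bias when the tasks are randomly perturbed away from the
constraints. The logarithmic bound also holds on average for random real
coefficients. Finally, we show that a logarithmic loss is unavoidable for every
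strategy that is polynomial in the local projection operator.
\end{abstract}

\section{Introduction}

Diffusion strategies let a network minimize a sum of local costs from streaming
data, with each agent talking only to its neighbors~\cite{sayed}. In multitask
networks the agents estimate different vectors, and cooperation helps because
these vectors are related~\cite{chen}. Nassif, Richard, Ferrari and
Sayed~\cite{source} treated relations given by local linear equations:
\begin{equation}\label{eq:problem}
\min_{w_1,\dots,w_N}\ \sum_{k=1}^N\E\big(d_k(i)-x_k^\top(i)w_k\big)^2
\quad\text{subject to}\quad
\sum_{\ell\in\cI_p}D_{p\ell}w_\ell+b_p=0,\quad p=1,\dots,P.
\end{equation}
In their algorithm, each agent takes an LMS step, projects onto each of its
constraints, and averages the results. They gave stability conditions and
expressed the mean-square deviation (MSD) through a linear recursion whose size
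is the square of the network dimension. Their simulations indicate an MSD of
order $\mu$ and a squared bias of order $\mu^2$.

\textbf{Assumption.} As in~\cite{source}, the agents in $\cI_p$ know the $p$-th
constraint and are neighbors of one another.

The closest later work is that of Nassif, Vlaski and Sayed~\cite{nvs1,nvs2} on
convex costs under subspace constraints. It covers the recursion studied here
after a rescaling. For a fixed network and sufficiently small $\mu$, they prove
that the MSD equals the centralized first-order value up to
$O(\mu^{3/2})$~\cite[Thm.~2]{nvs2}. Wadehra, Nassif and Vlaski~\cite{exact} state
the same first-order value for a bias-corrected algorithm. For consensus
constraints, Versini, Mangold and Dieuleveut~\cite{versini} give expansions whose
higher-order terms depend on the spectral gap, while~\cite{vogels,takezawa}
replace the gap by functions of the whole spectrum of the combination matrix.

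To see why the gap is a serious obstacle in~\eqref{eq:problem}, take scalar tasks
and the constraints $w_1=0$ and $w_{k+1}=2w_k$ for $k<N$. The only feasible point
is zero. Yet the vector $(2^{k-1})_{k\le N}$ violates a single constraint, by an
amount exponentially smaller than its norm. The gap is therefore at most
$4^{-(N-1)}$, and a guarantee based on it says nothing until $\mu$ is
exponentially small in $N$.

We shall show that the algorithm nevertheless approaches centralized performance
at a rate that does not depend on $N$. Measure the loss as the excess over the
centralized error, divided by the first-order error of non-cooperative LMS. Our
main result, Theorem~\ref{thm:worst}, gives its worst case over networks of all
sizes:
\begin{center}
\begin{tabular}{l|l}
Constraint coefficients & Worst-case loss as $\mu\to0$\\\hline
integer, squared row norms $\le2$ & $\Theta(\sqrt\mu)$\\
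integer, squared row norms $\le h$, with $h\ge3$ & $\Theta(\log h/\log(1/\mu))$\\
unrestricted & at least $1/2-o(1)$
\end{tabular}
\end{center}
The same table describes the worst-case squared bias under random model mismatch.
Hence the orders $\mu$ and $\mu^2$ seen in~\cite{source} hold for each network,
but not uniformly over networks. The proof reduces the stochastic recursion to a
spectral sum with network-independent constants (Theorems~\ref{thm:mean}
and~\ref{thm:ms}) and then bounds that sum (Theorem~\ref{thm:eta}).
Theorem~\ref{thm:poly} shows that polynomial acceleration and bias correction
cannot remove the logarithm.

Three spectral ideas are borrowed. Counting the small eigenvalues of an integer
matrix through its determinant is L\"uck's argument~\cite{luck}. The chain above,
up to signs, is the one Grabowski~\cite{grabowski} used to show that L\"uck's
bound is nearly optimal for group rings. Square-root bounds on the number of
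small Laplacian eigenvalues are also known; see Lyons and Oveis
Gharan~\cite{lyons}. We prove the versions we need. To our knowledge, the
reduction and the resulting performance laws are new.

\textbf{Notation.} For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_1$
the trace norm, and $(\cdot)^\dagger$ the Moore--Penrose inverse. Inequalities
between symmetric matrices are in the semidefinite order. We write
$\|y\|_X^2=y^\top Xy$, and logarithms are natural. We use Ostrowski's
theorem~\cite[Thm.~4.5.9]{hj}: for $X$ symmetric and $Y$ nonsingular, the $l$-th
eigenvalue of $YXY^\top$ is that of $X$ times a factor lying between the extreme
eigenvalues of $YY^\top$.

\section{Problem formulation and centralized solution}

\subsection{Problem formulation and assumptions}

At time $i$, agent $k$ observes $x_k(i)\in\mathbb R^{M_k}$ and
$d_k(i)=x_k^\top(i)w_k^o+z_k(i)$.

\begin{assumption}\label{as:data}
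The variables $\{x_k(i),z_k(i)\}$ are zero-mean, mutually independent, and
identically distributed over time. The regressors have finite fourth moments and
covariances $R_k>0$. The noise variances $\sigma_{z,k}^2$ lie in
$[\sigma_-^2,\sigma_+^2]$.
\end{assumption}

Let $M=\sum_kM_k$, $w=\col\{w_k\}$ and $R=\diag\{R_k\}$. Write the constraints as
$Dw+b=0$, where $D$ has block rows $D_p\in\mathbb R^{L_p\times M}$ and rank
$r\ge1$. We assume that the feasible set $\Omega$ is nonempty, but not that $D$
has full row rank. The solution $w^\star$ of~\eqref{eq:problem} satisfies
\begin{equation}\label{eq:kkt}
R(w^o-w^\star)\perp\ker D .
\end{equation}
Agent $k$ takes part in $j_k\ge1$ constraints. Put $J=\diag\{j_kI_{M_k}\}$ and
\[
\alpha=\min_k\frac{\lambda_{\min}(R_k)}{j_k},\qquad
\beta=\max_k\frac{\lambda_{\max}(R_k)}{j_k},\qquad \kappa=\frac\beta\alpha .
\]
Let $\tau$ be the least number with
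$\E\,\|x_k(i)\|^2x_k(i)x_k^\top(i)\le\tau j_kR_k$ for all $k$. Then
$\beta\le\tau$, and for Gaussian regressors
$\tau=\max_k(\tr R_k+2\lambda_{\max}(R_k))/j_k$. We assume throughout that
\begin{equation}\label{eq:step}
0<\mu<1/\tau .
\end{equation}
Each agent can check its part of this condition from its own data statistics.

\subsection{Centralized solution}

Both algorithms below start from a deterministic point and use the adaptation
step
\begin{equation}\label{eq:adapt}
\psi_k(i+1)=w_k(i)+\frac{\mu}{j_k}x_k(i)\big[d_k(i)-x_k^\top(i)w_k(i)\big].
\end{equation}
A fusion center would follow it with the exact projection
\begin{equation}\label{eq:cent}
w(i+1)=\arg\min_{w\in\Omega}\|w-\psi(i+1)\|_J .
\end{equation}
This is Frost's constrained LMS~\cite{frost} in the coordinates $J^{1/2}w$. If
all $j_k$ equal $j$, it is the centralized algorithm of~\cite{source} with
step-size $\mu/j$. We mark its quantities with a superscript $c$.

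\section{Distributed solution}

The algorithm recommended and simulated in~\cite{source} replaces
\eqref{eq:cent} by an average of local projections:
\begin{equation}\label{eq:dist}
w_k(i+1)=\psi_k(i+1)-\frac1{j_k}\sum_{p:\,k\in\cI_p}
\big[D_p^\dagger\big(D_p\psi(i+1)+b_p\big)\big]_k .
\end{equation}
The version with general weights inside each agent is treated in
Appendix~\ref{app:general}. Let $\Pi_p=D_p^\dagger D_p$ be the orthogonal
projector onto the row space of $D_p$, and define
\[
\cL=J^{-1/2}\Big(\sum_p\Pi_p\Big)J^{-1/2},\qquad W=I-\cL .
\]
Since $y^\top\Pi_py\le\sum_{k\in\cI_p}\|y_k\|^2$, we have $0\le\cL\le I$. Let
$\cP$ be the orthogonal projector onto $\ker\cL=J^{1/2}\ker D$, and let
$\cQ=I-\cP$. Denote the nonzero eigenvalues of $\cL$ by
$\lambda_1\le\dots\le\lambda_r$, so that $\lambda_1$ is the spectral gap. The
analysis is organized around the nondecreasing function
\begin{equation}\label{eq:eta}
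\eta(t)=\sum_{l=1}^r\frac{t}{t+\lambda_l},\qquad t>0 .
\end{equation}
It is a soft count of the directions that the constraints forbid but that the
local projections do not remove within $1/t$ iterations.

\section{Performance analysis relative to the centralized solution}

\subsection{Network error vector recursion}

Define
\begin{gather*}
v(i)=J^{1/2}(w^\star-w(i)),\qquad \delta=J^{1/2}(w^o-w^\star),\\
H(i)=\diag\{x_k(i)x_k^\top(i)/j_k\},\qquad s(i)=\col\{x_k(i)z_k(i)/\sqrt{j_k}\}.
\end{gather*}
Since $b_p=-D_pw^\star$, steps \eqref{eq:adapt} and \eqref{eq:dist} give
\begin{equation}\label{eq:rec}
\boxed{\,v(i+1)=W\big[v(i)-\mu H(i)(v(i)+\delta)-\mu s(i)\big].\,}
\end{equation}
The centralized error obeys the same recursion with $\cP$ in place of $W$. Put
$H=\E H(i)=J^{-1}R$ and $S=\E\,s(i)s^\top(i)=H^{1/2}\Sigma_zH^{1/2}$, where
$\Sigma_z=\diag\{\sigma_{z,k}^2I_{M_k}\}$. Then
\begin{equation}\label{eq:basic}
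\alpha I\le H\le\beta I,\qquad \E H(i)^2\le\tau H,\qquad S\le\sigma_+^2H .
\end{equation}
The map $\Phi(X)=\E\,(I-\mu H(i))X(I-\mu H(i))$ preserves the semidefinite order
and is self-adjoint for the trace inner product. By \eqref{eq:step} and
\eqref{eq:basic},
\begin{equation}\label{eq:Phi}
\Phi(I)\le I-\mu H\le(1-\mu\alpha)I .
\end{equation}
Hence $\Phi$ contracts symmetric matrices by the factor $1-\mu\alpha$ in
$\|\cdot\|$. Splitting a matrix into its positive and negative parts shows the
same in $\|\cdot\|_1$.

\subsection{Mean behavior analysis}

Let $T=I-\mu H$, so that $0<T\le(1-\mu\alpha)I$. Define
\[
K=(I-WT)^{-1}W,\qquad F=\mu H^{1/2}KH^{1/2},
\]
and let $F^c$ be the matrix $F$ obtained with $\cP$ in place of $W$.

\begin{lemma}\label{lem:F}
$F^c$ is the orthogonal projector onto $H^{1/2}\ker\cL=R^{1/2}\ker D$. The matrix
$F-F^c$ is symmetric and vanishes on this space. Its other eigenvalues
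$f_1,\dots,f_r$ satisfy
\begin{equation}\label{eq:f}
(1-\lambda_l)\frac{\mu\alpha}{\mu\alpha+\lambda_l}\le f_l\le
\frac{\mu\beta}{\mu\beta+\lambda_l}.
\end{equation}
In particular, $0\le F\le I$.
\end{lemma}

\begin{proof}
Suppose first that $W$ is invertible, and let $\Lambda=W^{-1}-I$. Then
$K=(\Lambda+\mu H)^{-1}$ and
$F=(I+\mu^{-1}H^{-1/2}\Lambda H^{-1/2})^{-1}$. The matrix $\Lambda$ has kernel
$\ker\cL$ and nonzero eigenvalues $\lambda_l/(1-\lambda_l)$. So $F$ is the
identity on $H^{1/2}\ker\cL$. By Ostrowski's theorem, its remaining eigenvalues
are
\[
f_l=\frac{t_l(1-\lambda_l)}{t_l(1-\lambda_l)+\lambda_l}
\quad\text{for some }t_l\in[\mu\alpha,\mu\beta].
\]
For singular $W$, replace $\cL$ by $(1-\varepsilon)\cL$ and let
$\varepsilon\to0$. The formula implies \eqref{eq:f}. Applied to $\cQ$ in place of
$\cL$, where every $\lambda_l$ is $1$, it identifies $F^c$.
\end{proof}

\begin{theorem}[Bias]\label{thm:mean}
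Write $w^o=w^\circ+u$ with $w^\circ\in\Omega$. Then $\E w(i)$ converges to a
limit $\bar w$, and
\begin{align}
R^{1/2}(\bar w-w^\star)&=(F-F^c)R^{1/2}u,\label{eq:bias}\\
\limsup_{i\to\infty}\E\|w(i)-\bar w\|_J^2&\le
\frac\mu\alpha\big(\tau\|u\|_R^2+\sigma_+^2\beta M\big).\label{eq:var}
\end{align}
The centralized algorithm satisfies \eqref{eq:var} with $\bar w=w^\star$.
\end{theorem}

\begin{proof}
As $\|WT\|<1$, the mean of \eqref{eq:rec} converges to $m=-\mu KH\delta$, so
$H^{1/2}m=-FH^{1/2}\delta$. By \eqref{eq:kkt}, $F^cH^{1/2}\delta=0$. Also
$\delta-J^{1/2}u\in\ker\cL$, and therefore $H^{1/2}\delta=(I-F^c)R^{1/2}u$. This
proves \eqref{eq:bias}.

The vector $y(i)=v(i)-m$ obeys $y(i+1)=W[(I-\mu H(i))y(i)-\mu\zeta(i)]$, where
$\zeta(i)=(H(i)-H)(m+\delta)+s(i)$. By \eqref{eq:Phi},
\[
\E\|y(i+1)\|^2\le(1-\mu\alpha)\E\|y(i)\|^2+\mu^2\E\|\zeta(i)\|^2+o(1),
\]
because the cross term is a fixed linear function of $\E y(i)\to0$. Now
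$\E\|\zeta(i)\|^2\le\tau\|m+\delta\|_H^2+\tr S$, and
$\|m+\delta\|_H=\|(I-F)H^{1/2}\delta\|\le\|u\|_R$. This gives \eqref{eq:var}. The
argument applies unchanged to $\cP$.
\end{proof}

For a fixed network, \eqref{eq:f} and \eqref{eq:bias} give
$\|\bar w-w^\star\|_R\le\mu\beta\|u\|_R/\lambda_1$, which is the behavior observed
in~\cite{source}. In the experiments there, $u$ is drawn independently of the
data with $\E\,uu^\top=\sigma_u^2I$. In that case
\begin{equation}\label{eq:randbias}
\sigma_u^2\lambda_{\min}(R)\sum_lf_l^2\ \le\ \E_u\|\bar w-w^\star\|_R^2\ \le\
\sigma_u^2\lambda_{\max}(R)\,\eta(\mu\beta).
\end{equation}

\subsection{Mean-square-error behavior analysis}

Assume now that $w^o\in\Omega$, so that $\delta=0$. The matrix
$\E\,v(i)v^\top(i)$ evolves by the map $X\mapsto W[\Phi(X)+\mu^2S]W$. This map is
a contraction, and by \eqref{eq:basic} and \eqref{eq:Phi} it preserves the set
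$0\le X\le\mu\sigma_+^2I$. So $\E\,v(i)v^\top(i)$ converges geometrically to the
unique matrix $C$ with
\begin{equation}\label{eq:C}
C=W[\Phi(C)+\mu^2S]W,\qquad\text{and}\qquad 0\le C\le\mu\sigma_+^2I .
\end{equation}
The same holds for $C^c$ with $\cP$ in place of $W$. We use two figures of merit:
\[
\MSD=\lim_{i\to\infty}\frac1N\sum_k\E\|w_k^o-w_k(i)\|^2=\frac{\tr(J^{-1}C)}N,
\qquad
\xi=\lim_{i\to\infty}\sum_kj_k\E\|w_k^o-w_k(i)\|^2=\tr C .
\]
The first is the network MSD of~\cite{source}. The second is the total error over
the sub-nodes of~\cite{source}, which have one copy of $w_k$ per constraint.

\begin{theorem}[Loss with respect to the centralized solution]\label{thm:ms}
For every network and every step-size satisfying \eqref{eq:step},
\begin{equation}\label{eq:tracenorm}
N\,|\MSD-\MSD^c|\le\|C-C^c\|_1\le40\,\kappa\,\mu\sigma_+^2\,\eta(\mu\beta),
\end{equation}
and
\begin{equation}\label{eq:twosided}
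\frac{\mu\sigma_-^2}2\,\eta(\mu\alpha)-3\mu^2\sigma_+^2\tau M
\ \le\ \xi-\xi^c\ \le\
\frac{\mu\sigma_+^2}2\,\eta(\mu\beta)+3\mu^2\sigma_+^2\tau M .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:ms}. It also shows that
$\xi^c=\frac\mu2\tr(\Sigma_zF^c)+O(\mu^2M)$. This leading term is the first-order
value of~\cite{nvs2}, and it does not depend on $J$. Without constraints and with
equal noise variances $\sigma^2$, it becomes $\mu\sigma^2M/2$. Since
$\eta(t)\le rt/\lambda_1$, the loss on a fixed network is $O(\mu^2)$. More
importantly, no constant in Theorem~\ref{thm:ms} involves the gap.

\section{Performance analysis uniform over networks}

\subsection{Bounds that do not involve the spectral gap}

Let $j_{\max}=\max_kj_k$ and $L_{\max}=\max_pL_p$.

\begin{theorem}\label{thm:eta}
Let $t>0$ and $s=e\,j_{\max}t$.
\begin{enumerate}
\item[(a)] If $D$ has integer entries, its rows have squared norm at most $h$,
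and $s<1$, then
\begin{equation}\label{eq:log}
\eta(t)\le r\Big(\frac{\log h}{\log(1/s)}+s\Big).
\end{equation}
\item[(b)] Suppose the entries of $D$ vanish outside a fixed pattern, and those in
the pattern are independent with densities bounded by $\varrho$. Suppose each row
has expected squared norm at most $h$, and $s<1$. Then $r$ is almost surely
constant, and $\E\,\eta(t)$ satisfies \eqref{eq:log} with $4e^2\varrho^2h$ in
place of $h$.
\item[(c)] If $D$ has integer entries and its rows have squared norm at most $2$,
then $\eta(t)\le6\pi M\sqrt{j_{\max}L_{\max}t}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:eta}. Part (a) covers the integer constraints
simulated in~\cite{source}, and part (b) covers their Gaussian perturbations.
Part (c) covers consensus, overlapping parameter vectors, and agreement of flows
on shared links. Combining (a) with \eqref{eq:tracenorm} gives, for every $N$ and
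$s=e\,j_{\max}\beta\mu<1$,
\begin{equation}\label{eq:headline}
\boxed{\,|\MSD-\MSD^c|\le40\,\kappa\,\mu\sigma_+^2\,\frac rN
\Big(\frac{\log h}{\log(1/s)}+s\Big).\,}
\end{equation}
Here $r/N\le\max_kM_k$, so the right-hand side is controlled by local quantities
alone.

\subsection{Worst-case rates}

We now show that these rates cannot be improved, even for the simplest data. Fix
an integer $\nu\ge3$. Let $\mathcal N_h$ be the class of networks, of any size,
with the following properties:
\begin{itemize}
\item $j_k,M_k,L_p\le\nu$;
\item the regressors are Gaussian with $R_k=I$, and $\sigma_{z,k}^2=\sigma^2>0$;
\item $D$ has integer entries and rows of squared norm at most $h$.
\end{itemize}
Let $\mathcal N_\infty$ be the class obtained by dropping the last property.
Define the worst-case loss and the worst-case squared bias by
\[
\mathcal E_h(\mu)=\sup_{\mathcal N_h}\frac{\xi-\xi^c}{\mu\sigma^2M/2},\qquad
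\mathcal B_h(\mu)=\sup_{\mathcal N_h}\frac{\E_u\|\bar w-w^\star\|^2}{\sigma_u^2M},
\]
where the first refers to $w^o\in\Omega$ and the second to the random mismatch
of \eqref{eq:randbias}.

\begin{theorem}[Main result]\label{thm:worst}
Let $X_h$ be either $\mathcal E_h$ or $\mathcal B_h$. As $\mu\to0$:
\begin{enumerate}
\item[(a)] $X_2(\mu)=\Theta(\sqrt\mu)$.
\item[(b)] For each integer $h\ge3$, with
$g=\max\{(1+\sqrt5)/2,\lfloor\sqrt{h-1}\rfloor\}$,
\[
\frac{\log g^2-o(1)}{\log(1/\mu)}\le X_h(\mu)\le\frac{\log h+o(1)}{\log(1/\mu)} .
\]
\item[(c)] $X_\infty(\mu)\ge1/2-o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In these classes $\alpha\ge1/\nu$, $\beta\le1$ and $\tau\le\nu+2$. By
\eqref{eq:randbias} and \eqref{eq:twosided},
$X_h(\mu)\le\sup\eta(\mu)/M+O(\mu)$. The upper bounds follow from
Theorem~\ref{thm:eta}.

For the lower bounds, suppose a network in the class has
$\lambda_1\le\varepsilon\mu/\nu$ with $\varepsilon\le1$. Then
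$\eta(\mu\alpha)\ge1/(1+\varepsilon)$, and $f_1\ge(1-\mu)/(1+\varepsilon)$ by
\eqref{eq:f}. Hence \eqref{eq:randbias} and \eqref{eq:twosided} give
\begin{equation}\label{eq:lower}
X_h(\mu)\ge\frac{(1-\mu)^2}{(1+\varepsilon)^2M}-6(\nu+2)\mu .
\end{equation}
We use scalar tasks, so that $M=N$, and one of two chains of scalar constraints:
\[
\text{(A)}\ \ w_1=0,\ \ w_{k+1}=aw_k;\qquad\qquad
\text{(B)}\ \ w_1=0,\ \ w_2=0,\ \ w_{k+2}=w_{k+1}+w_k .
\]
Both have $j_k\le3$ and nonsingular $D$. Thus
$\lambda_1\le\sum_p\|\Pi_py\|^2/\|y\|^2$ for every $y\ne0$.

For (a), take (A) with $a=1$ and $y_k=k$. This gives
$\lambda_1\le N/(N^3/3)=3/N^2$. Apply \eqref{eq:lower} with $\varepsilon=1$ and
$N=\lceil\sqrt{3\nu/\mu}\,\rceil$.

For (b), take (B) if $g=(1+\sqrt5)/2$, and (A) with $a=g$ otherwise. The rows
have squared norm at most $h$. The vector $y_k=g^{k-1}$ violates only the
constraints that fix $w_1$ or $w_2$, and it gives $\lambda_1\le4g^{-2(N-1)}$.
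Apply \eqref{eq:lower} with $\varepsilon=1/\log(1/\mu)$ and
\[
N=1+\Big\lceil\frac{\log(4\nu/(\varepsilon\mu))}{\log g^2}\Big\rceil
=(1+o(1))\frac{\log(1/\mu)}{\log g^2}.
\]

For (c), take (A) with $N=2$. Then $\lambda_1\le a^{-2}$, and we let
$a\to\infty$.
\end{proof}

The two constants in (b) are $2.197$ and $2.303$ for $h=10$, and their difference
tends to zero as $h\to\infty$. Disjoint copies of a chain have the same
normalized loss, so the lower bounds persist for arbitrarily large $N$.

The worst case of $|\MSD-\MSD^c|/\mu$ has the same orders. The upper bound is
\eqref{eq:tracenorm}, and on the chains $C^c=0$ and $\MSD\ge\xi/(3N)$. Under
random mismatch, \eqref{eq:var} shows that the variance per coordinate is
$O(\mu)$ uniformly over the class. So for $h\ge3$ the worst-case MSD relative to
$w^\star$ is $\Theta(1/\log(1/\mu))$, whereas that of the centralized solution is
$O(\mu)$.

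\subsection{Accelerated and bias-corrected strategies}

One might hope to remove the logarithm by filtering $\cL$ more cleverly. Consider
scalar tasks with $j_k=2$, $b=0$, regressors $x_k(i)=\pm1$, and standard Gaussian
noise. Let $w^o$ be a standard Gaussian vector in $\ker D$. The vectors
$y(i)=\col\{x_k(i)d_k(i)\}$ then equal $w^o$ plus independent standard Gaussian
noise. After $i\ge1$ samples, the centralized estimator
$\hat w^c=\frac1{i+1}\cP\sum_{i'=1}^iy(i')$ has mean-square error
$\dim(\ker D)/(i+1)$.

Call $\hat w=\sum_{i'=1}^iq_{i'}(\cL)\,y(i')$ a \emph{polynomial strategy of
degree $n$} if each $q_{i'}$ is a polynomial of degree at most $n$. When started
at zero, algorithm \eqref{eq:adapt}, \eqref{eq:dist} is of this form with $n=i$.
So is the bias-corrected algorithm of~\cite{exact} with combination matrix $W$.
Momentum and Chebyshev variants with several exchanges per sample are of this
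form with a proportionally larger $n$.

\begin{theorem}\label{thm:poly}
Let $n\ge1$ and $\ell=\lceil\log_4(48n^{5/2})\rceil$. There is a network with
$j_k=2$, integer rows of squared norm at most $5$, and $\dim\ker D\ge M/5$, on
which every polynomial strategy of degree $n$ satisfies, for every $i\ge1$,
\[
\E\|\hat w-w^o\|^2\ge\Big(1+\frac1{256\,\ell}\Big)\E\|\hat w^c-w^o\|^2 .
\]
The polynomials may depend on the network.
\end{theorem}

The proof is in Appendix~\ref{app:poly}. Thus even a number of exchanges
polynomial in $i$ leaves a relative loss of order at least $1/\log i$.

\section{Conclusion and perspectives}

Under local linear constraints, the loss of diffusion LMS is governed by the
spectral sum $\eta$, and the size of the integer coefficients controls $\eta$
even when the gap is exponentially small. This gives convergence to centralized
performance uniformly in the network size, at sharp rates. Three questions remain
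open. We have not found the exact constant in Theorem~\ref{thm:worst}(b) for
fixed $h$. Theorem~\ref{thm:poly} does not apply to strategies that first rewrite
the constraints, for example by elimination. Finally, like the analysis
in~\cite{source}, ours requires $R_k>0$, so it does not cover the rank-one
regressors of the two applications presented there.

\appendices

\section{Proof of Theorem~\ref{thm:ms}}\label{app:ms}

\subsection{Proof of \eqref{eq:tracenorm}}

The first inequality holds because $\|J^{-1}\|\le1$. Put $t=\mu\beta$ and
$c=\mu\sigma_+^2$, so that $\|C\|\le c$. Write \eqref{eq:C} as $C=W(C+Z)W$, where
\[
Z=-\mu(HC+CH)+\mu^2\E\,H(i)CH(i)+\mu^2S .
\]
By \eqref{eq:basic}, $\|Z\|\le(2+\mu\tau+1)ct\le4ct$.

\emph{Step 1: the forbidden directions.} Let $q_1,\dots,q_r$ be orthonormal
eigenvectors of $\cL$ for $\lambda_1,\dots,\lambda_r$. From
$Cq_l=(1-\lambda_l)W(C+Z)q_l$ we get $\lambda_l\|Cq_l\|\le4ct$. Adding
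$t\|Cq_l\|\le ct$ gives $\|Cq_l\|\le5ct/(t+\lambda_l)$. Since
$C\cQ=\sum_lCq_lq_l^\top$,
\begin{equation}\label{eq:CQ}
\|C\cQ\|_1\le5c\,\eta(t).
\end{equation}

\emph{Step 2: the feasible directions.} Let
$Y=C-\cP C\cP=C\cQ+\cQ C\cP$ and $X=\cP C\cP-C^c$. Then
$\|Y\|_1\le2\|C\cQ\|_1$. As $\cP W=W\cP=\cP$, we have
$\cP C\cP=\cP[\Phi(C)+\mu^2S]\cP$. Subtracting the equation for $C^c$ and using
$\cP Y\cP=0$,
\[
X=\cP\,\Phi(X)\,\cP+\cP\,[\Phi(Y)-Y]\,\cP .
\]
Splitting $Y$ into its positive and negative parts gives
$\|\E\,H(i)YH(i)\|_1\le\tau\beta\|Y\|_1$. Therefore
$\|\Phi(Y)-Y\|_1\le3t\|Y\|_1$. Since $\Phi$ contracts the trace norm,
$\mu\alpha\|X\|_1\le3t\|Y\|_1$. Hence
\begin{equation}\label{eq:step2}
\|C-C^c\|_1\le(1+3\kappa)\|Y\|_1\le8\kappa\|C\cQ\|_1 ,
\end{equation}
and \eqref{eq:CQ} completes the proof.

\subsection{Proof of \eqref{eq:twosided}}

We have $\Phi(C)=TCT+\mu^2V$, where $V=\E\,(H(i)-H)C(H(i)-H)$ satisfies
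$0\le V\le c\tau H$. Put $S'=S+V$ and $B=T^{1/2}WT^{1/2}$, so that $0\le B<I$. By
\eqref{eq:C}, the matrix $\tilde C=T^{1/2}CT^{1/2}$ solves
\[
\tilde C=B\tilde CB+\mu^2B\,T^{-1/2}S'T^{-1/2}B .
\]
Summing the series and taking traces,
\[
\tr(TC)=\mu^2\tr\big(T^{-1/2}S'T^{-1/2}B^2(I-B^2)^{-1}\big).
\]
Now $2B^2(I-B^2)^{-1}=B(I-B)^{-1}-B(I+B)^{-1}$, and
\[
T^{-1/2}B(I-B)^{-1}T^{-1/2}=K,\qquad
0\le K_+:=T^{-1/2}B(I+B)^{-1}T^{-1/2}\le W\le I .
\]
Using $\mu\tr(SK)=\tr(\Sigma_zF)$, we obtain the identity
\[
\xi=\frac\mu2\tr(\Sigma_zF)+\mu\tr(HC)+\frac{\mu^2}2\tr(VK)
-\frac{\mu^2}2\tr(S'K_+).
\]
Let $\omega=\mu^2\sigma_+^2\tau M$. The last three traces are nonnegative, and
they are bounded as follows:
\begin{itemize}
\item $\mu\tr(HC)\le\omega$, by \eqref{eq:C};
\item $\frac{\mu^2}2\tr(VK)\le\omega/2$, because $\mu\tr(HK)=\tr F\le M$;
\item $\frac{\mu^2}2\tr(S'K_+)\le\omega$, because $S'\le2\sigma_+^2\tau I$.
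\end{itemize}
Thus $\xi-\frac\mu2\tr(\Sigma_zF)\in[-\omega,3\omega/2]$. The same argument
applies to $\xi^c$ and $F^c$, so
\[
\Big|\xi-\xi^c-\frac\mu2\tr\big(\Sigma_z(F-F^c)\big)\Big|\le\frac52\,\omega .
\]
By Lemma~\ref{lem:F}, $F-F^c\ge0$ and
$\eta(\mu\alpha)-\mu\alpha r\le\tr(F-F^c)\le\eta(\mu\beta)$. Since
$\alpha r\le\tau M$, inequality \eqref{eq:twosided} follows.\hfill$\square$

\section{Proof of Theorem~\ref{thm:eta}}\label{app:eta}

\subsection{A determinant bound}

Choose $r$ linearly independent rows of $D$. Call the resulting matrix $\bar D$,
and call its nonempty block rows $\bar D_p$. Define
\[
G=\diag\{\bar D_p\bar D_p^\top\},\qquad
\Gamma=G^{-1/2}\bar D\bar D^\top G^{-1/2},\qquad
\Delta=\log\det G-\log\det(\bar D\bar D^\top).
\]
The diagonal blocks of $\Gamma$ are identities. So its eigenvalues
$0<\gamma_1\le\dots\le\gamma_r$ sum to $r$, and
\begin{equation}\label{eq:sumrule}
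\sum_l(\gamma_l-1-\log\gamma_l)=\Delta ,
\end{equation}
where every term is nonnegative. We have
$\sum_p\Pi_p\ge\bar D^\top G^{-1}\bar D$, both sides have rank $r$, and the
nonzero eigenvalues of the right side are the $\gamma_l$. Ostrowski's theorem
then gives $\lambda_l\ge\gamma_l/j_{\max}$. Thus
$t/(t+\lambda_l)\le\min\{1,s/(e\gamma_l)\}$.

We claim that for $\gamma>0$ and $0<s<1$,
\[
\min\Big\{1,\frac{s}{e\gamma}\Big\}\le s+\frac{\gamma-1-\log\gamma}{\log(1/s)} .
\]
This is clear if $\gamma\ge1/e$. Otherwise put $x=-1-\log\gamma>0$, which is at
most $\gamma-1-\log\gamma$. Then $\min\{1,se^x\}\le s+x/\log(1/s)$, by convexity
when $x\le\log(1/s)$ and trivially otherwise. Summing over $l$ and using
\eqref{eq:sumrule},
\begin{equation}\label{eq:defect}
\eta(t)\le rs+\frac{\Delta}{\log(1/s)} .
\end{equation}
This bound holds for every real $D$.

\subsection{Parts (a) and (b)}

In (a), $\det(\bar D\bar D^\top)$ is a positive integer, and $\det G\le h^r$ by
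Hadamard's inequality. So $\Delta\le r\log h$.

In (b), take a largest set of pattern entries lying in distinct rows and columns,
and let $r'$ be its size. All minors of order above $r'$ vanish. Let $A$ be the
$r'\times r'$ submatrix having these entries on its diagonal. A variable $X$ with
density at most $\varrho$ satisfies, for every real $x$,
\[
\E\log|X-x|\ge\varrho\int_{-1/(2\varrho)}^{1/(2\varrho)}\log|y|\,dy
=-\log(2e\varrho).
\]
Write $\det A=A_{11}\det A'+A''$, where $A'$ is the trailing principal submatrix
and $(A',A'')$ is independent of $A_{11}$. Conditioning on the entries other than
$A_{11}$ and using induction on the order, we find that $\det A\ne0$ almost
surely and $\E\log|\det A|\ge-r'\log(2e\varrho)$. Hence $r=r'$ almost surely.

Let $\bar D$ consist of the rows of $D$ used in $A$. By the Cauchy--Binet
formula, $\det(\bar D\bar D^\top)\ge(\det A)^2$. By the inequalities of Hadamard
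and Jensen, $\E\log\det G\le r\log h$. So $\E\Delta\le r\log(4e^2\varrho^2h)$,
and we take expectations in \eqref{eq:defect}.

\subsection{Part (c)}

Each nonzero row of $D$ acts as $\pm y_a$ or $\pm y_a\pm y_b$. Form the graph on
the $M$ coordinates with an edge for each row of the second kind. The matrix
$D^\top D$ is block diagonal along its components. We show that, for every
integer $n\ge1$, it has at most $3M/n$ eigenvalues in $(0,1/(2n^2))$.

Restrict attention to a component with $m$ vertices, and fix a spanning tree.
Change the signs of the coordinates so that the tree rows are differences.

Suppose $m\le n$. If every row annihilates the constant vector, then zero is an
eigenvalue. On the hyperplane where a fixed coordinate vanishes, summing along
the tree gives $\|y\|^2\le m^2\|Dy\|^2$. Otherwise some row is $\pm y_a$ or
$\pm(y_a+y_b)$. Each $|y_c|$ is then at most the sum of the absolute values of
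this row and of the $m-1$ tree rows, so $\|y\|^2\le m^2\|Dy\|^2$ for all $y$. In
both cases every nonzero eigenvalue is at least $1/n^2$.

Suppose $m>n$. Take a walk $a_0,\dots,a_{2m-2}$ that traverses each tree edge
twice. Require $y_{a_l}=0$ whenever $n$ divides $l$. These are at most $3m/n$
linear conditions. Under them, the Cauchy--Schwarz inequality on each stretch of
$n$ steps gives
\[
\|y\|^2\le\sum_ly_{a_l}^2\le n^2\sum_l(y_{a_{l+1}}-y_{a_l})^2\le2n^2\|Dy\|^2 .
\]
By the min--max principle, at most $3m/n$ eigenvalues lie below $1/(2n^2)$.

Taking $n=\lfloor(2\varepsilon)^{-1/2}\rfloor$ shows that $D^\top D$ has at most
$6M\sqrt{2\varepsilon}$ eigenvalues in $(0,\varepsilon)$. For $\varepsilon>1/2$
this bound is trivial. Since $\Pi_p\ge D_p^\top D_p/(2L_{\max})$, each
$\lambda_l$ is at least the corresponding nonzero eigenvalue of $D^\top D$
divided by $2j_{\max}L_{\max}$. With $t'=2j_{\max}L_{\max}t$, integration by
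parts gives
\[
\eta(t)\le\int_0^\infty6M\sqrt{2\varepsilon}\,\frac{t'}{(t'+\varepsilon)^2}\,
d\varepsilon=3\pi M\sqrt{2t'}=6\pi M\sqrt{j_{\max}L_{\max}t}.
\qquad\square
\]

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Let $m=2\ell(2n+1)$. The network is a disjoint union of rings, with one scalar
constraint per edge:
\begin{enumerate}
\item[(i)] one ring of $m$ agents, with equality on each edge;
\item[(ii)] $m$ rings of three agents, with equality on each edge;
\item[(iii)] $2n+1$ rings of $2\ell$ agents, with $w_{k+1}=2w_k$ for
$1\le k\le\ell$, $\;w_k=2w_{k+1}$ for $\ell<k<2\ell$, and $w_{2\ell}=-2w_1$.
\end{enumerate}
In a ring of type (iii), all constraints but the last force $w_{2\ell}=2w_1$, so
the only solution is zero. The vector that satisfies those constraints with
$w_1=1$ has $w_{\ell+1}=2^\ell$. Its Rayleigh quotient shows that $\cL$ has, on
each such ring, an eigenvalue
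\[
0<\lambda_*\le\frac{16/5}{2\cdot4^\ell}\le\frac1{24n^{5/2}} .
\]
Altogether $M=5m$ and $\dim\ker D=m+1$.

Put $q=\sum_{i'}q_{i'}$. By the Cauchy--Schwarz inequality, the error of the
strategy is at least $(m+1)(1-q(0))^2+\tr q(\cL)^2/i$. Completing the square in
$q(0)$, its excess over the centralized error $(m+1)/(i+1)$ is at least
\begin{equation}\label{eq:excess}
(m+1)\Big(q(0)-\frac i{i+1}\Big)^2+\frac1i\sum_{l=1}^rq(\lambda_l)^2 .
\end{equation}
Write $q\big((1-\cos\theta)/2\big)=\sum_{s=0}^na_s\cos s\theta$, and put
$A=a_0^2+\frac12\sum_{s\ge1}a_s^2$. There are three cases.

If $q(0)<1/4$, the first term of \eqref{eq:excess} is at least $m/16$.

If $A\ge1$, use the ring (i), whose eigenvalues are $(1-\cos(2\pi l/m))/2$ for
$0\le l<m$. Since $m>2n$, the sum of $q^2$ over them is $mA$. Also
$q(0)^2\le(2n+1)A\le mA/2$. So the second term is at least $m/(2i)$.

If $q(0)\ge1/4$ and $A<1$, the inequality $1-\cos s\theta\le s^2(1-\cos\theta)$
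gives
\[
|q(\lambda_*)-q(0)|\le2\lambda_*\sum_ss^2|a_s|\le3\lambda_*n^{5/2}\le\tfrac18 .
\]
The rings (iii) then contribute at least $(2n+1)/(64i)=m/(128\ell i)$.

In every case the excess is at least $m/(128\ell i)$, while the centralized error
is at most $2m/i$.\hfill$\square$

\section{General weights inside the clusters}\label{app:general}

The general algorithm of~\cite[Sec.~III-B]{source} keeps $j_k$ copies of $w_k$,
one per constraint, for a total dimension $M_e=\sum_kj_kM_k$. Copy $m$ adapts
with step-size $\mu c_{km}$, where $c_{km}>0$ and $\sum_mc_{km}=1$. After the
projections, the copies are combined by a doubly stochastic matrix $A_k$.

For $w^o\in\Omega$, the stacked error obeys \eqref{eq:rec} with $\delta=0$ and
with $W,H(i),s(i)$ replaced by~\cite[Sec.~IV-A]{source}
\[
W_e=\cA^\top\cP_e,\qquad H_e(i)=\diag\{c_{km}x_k(i)x_k^\top(i)\},\qquad
s_e(i)=\col\{c_{km}x_k(i)z_k(i)\}.
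\]
Here $\cA=\diag\{A_k\otimes I_{M_k}\}$, and the orthogonal projector $\cP_e$
applies $I-\Pi_p$ to the copies assigned to constraint $p$. Let
$U:\mathbb R^M\to\mathbb R^{M_e}$ be the isometry $[Uy]_{km}=y_k/\sqrt{j_k}$.
Redefine $\alpha,\beta,\kappa,\tau$ with $c_{km}$ in place of $1/j_k$, taking
extrema over $k$ and $m$.

\begin{proposition}
Suppose $\mu\tau<1$ and
$\|A_k-\mathbf 1\mathbf 1^\top/j_k\|^2\le1-\gamma$ for all $k$, where
$0<\gamma\le1$. Then the steady-state second moment $C_e$ of the stacked error
satisfies
\[
\|C_e-UC^cU^\top\|_1\le\frac{80\,\kappa\,\mu\sigma_+^2}{\gamma}
\big(\eta(\mu\beta)+\mu\beta M_e\big).
\]
\end{proposition}

Thus the uniform upper rates of Theorem~\ref{thm:eta} carry over to the general
algorithm.

\begin{proof}
Keep $t=\mu\beta$ and $c=\mu\sigma_+^2$. The bounds \eqref{eq:basic} hold for the
extended quantities, the last one because
$(\sum_mc_{km}y_m)^2\le\sum_mc_{km}y_m^2$. Since $\|W_e\|\le1$, we get as before
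$\|C_e\|\le c$ and $C_e=W_e(C_e+Z)W_e^\top$ with $\|Z\|\le4ct$.

Direct computation gives $U^\top H_e(i)U=H(i)$, $U^\top s_e(i)=s(i)$ and
$U^\top\cP_eU=I-\cL$. The projector $\cP'=U\cP U^\top$ satisfies
$W_e\cP'=\cP'W_e=\cP'$. So Step~2 of Appendix~\ref{app:ms} applies, and
\eqref{eq:step2} reduces the claim to a bound on $\|C_e\cQ'\|_1$, where
$\cQ'=I-\cP'$.

Let $V=W_e\cQ'$, with singular values $\varsigma_1\ge\varsigma_2\ge\cdots$.
Iterating $C_e\cQ'=(1-t)W_eC_e\cQ'V^\top+W_e(tC_e+Z)V^\top$ gives
\[
C_e\cQ'=\sum_{n\ge1}(1-t)^{n-1}W_e^n(tC_e+Z)(V^\top)^n .
\]
Horn's singular value inequalities~\cite[Sec.~3.3]{hj2} state in particular that
$\|V^n\|_1\le\sum_l\varsigma_l^n$. Therefore
\[
\|C_e\cQ'\|_1\le5c\sum_l\frac{t\varsigma_l}{t\varsigma_l+1-\varsigma_l}.
\]
The hypothesis gives $\cA\cA^\top\le(1-\gamma)I+\gamma UU^\top$, and hence
\[
\cP'+V^\top V=W_e^\top W_e\le(1-\gamma)I+\gamma\,\cP_eUU^\top\cP_e .
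\]
The eigenvalues of $\cP_eUU^\top\cP_e$ are those of $I-\cL$ together with
$M_e-M$ zeros. Comparing ordered eigenvalues, we get
$\varsigma_l^2\le1-\gamma\lambda_l$ for $l\le r$ and $\varsigma_l^2\le1-\gamma$
for the next $M_e-M$ indices. The remaining singular values are zero. Since
$1-\varsigma\ge(1-\varsigma^2)/2$, the last sum is at most
$(2/\gamma)(\eta(t)+tM_e)$. Inserting this in \eqref{eq:step2} proves the claim.
\end{proof}

\end{document}
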